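# Depth Does Not Decouple Neurons in Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On one input, the neurons of a random ReLU residual network of width $n$ and depth $L$, with branches scaled by $1/\sqrt L$, can be coupled with independent Gaussian processes at mean-square cost $O(1/n+1/L)$. We determine how far this extends to many inputs. For every input distribution on the sphere, every coupling costs at least an absolute constant times $\sum_j\lambda_j\min(1,j/n)$, however deep the network is. Here the $\lambda_j$ are, up to constants, the eigenvalues of the limiting kernel. The optimal cost vanishes if and only if this sum vanishes and $L\to\infty$. The lower bound is attained for $P$ orthogonal inputs, where it is of order $\min(1,P/n)$, and for the uniform distribution, where the rate $1/n$ survives only in input dimension at most three.

## 1. Introduction

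Hayou and Yang (2023) proved that the width and depth limits of a residual network (ResNet) commute when its branches are scaled by $1/\sqrt L$. Their proof treats the neurons as interacting particles and couples their trajectories with independent copies of a Gaussian McKean–Vlasov process. This suggests viewing a large ResNet as a collection of independent Gaussian processes on the input space.

Their coupling, however, is built for one input at a time. Does a single coupling work for a whole dataset? There are two reasons to hope so. Their bound on the neural covariance is uniform over pairs of normalized inputs, so its average over a dataset does not depend on the size of the dataset. Also, a deep network contains arbitrarily many independent weight matrices, so finite-width errors might average out across layers.

In this paper, we show that the answer depends on the spectrum of the data, and that depth cannot change it. The $j$-th eigenmode of the limiting kernel forces a squared error of at least a constant times $\min(1,j/n)$ times its variance. This holds for all input distributions and all couplings, including couplings that look at future layers. With a converse, it gives a necessary and sufficient condition for the independent-neuron approximation.

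The obstruction comes from the skip connection. It preserves the sampling error in the covariance of a layer across a constant fraction of the depth, and every later branch inherits part of that error. Independent Gaussian particles have no such feedback. Our proof measures the feedback with a Lipschitz statistic, and needs no regularity assumption on the data.

The proofs of the main results are in the appendix.

## 2. Related Work

### 2.1 Infinite-width limit

Quantitative Gaussian approximation at fixed depth has been studied for finitely many inputs (Basteri and Trevisan, 2024; Agazzi et al., 2026) and in function space (Eldan et al., 2021; Favaro et al., 2023; Wiederhold et al., 2026). Favaro et al. also prove matching lower bounds for one output at one input. Our upper bound combines the layerwise Gaussian coupling of Basteri and Trevisan with the classical propagation-of-chaos argument (Sznitman, 1991).

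Infinite-width predictions are known to change when the number of inputs is proportional to the width. See Fan and Wang (2020) for kernel spectra of fixed-depth networks on nearly orthogonal data, and Hanin and Zlokapa (2023) for Bayesian linear networks. We treat arbitrary data, and quantify the error below this threshold as well as above it.

The spectrum of the ReLU kernel on the sphere is due to Bach (2017). Bietti and Bach (2021) and Chen and Xu (2021) show that deep and shallow ReLU kernels are comparable at fixed depth. We prove a depth-uniform comparison for ResNets. It borrows the reference kernel $\Lambda$ below from the former work and the use of Taylor coefficients from the latter.

### 2.2 Infinite-depth limit

The closest work is Hayou and Yang (2023). Commutation also holds for general branch scalings (Hayou, 2023), for controlled ResNets (Cirone et al., 2023), and during the training of linear ResNets (Zhang and Hayou, 2026). For two-layer blocks, averaging over depth can replace the width inside a block (Chizat, 2025; Chaintron et al., 2026). Our lower bound concerns the width of the residual stream. We know of no earlier lower bound for this coupling problem that is uniform in both the depth and the data.

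## 3. Setup and Definitions

Let $\phi$ be the ReLU. For a unit vector $a\in\mathbb R^d$, consider

$$Y_0(a)=W_{in}a,\qquad Y_{l+1}(a)=Y_l(a)+\frac1{\sqrt L}W_{l+1}\phi(Y_l(a)),\quad 0\le l<L,$$

with independent weights $W_{in}^{ij}\sim\mathcal N(0,1)$ and $W_l^{ij}\sim\mathcal N(0,1/n)$. This is the network of Hayou and Yang on inputs of norm $\sqrt d$. Throughout, $L\ge4$, $t_l=l/L$ and $l_0=\lceil L/2\rceil$. Positive constants $c,C$, and those implicit in $\asymp$, are absolute unless stated otherwise.

The data are described by a probability measure $\mu$ on the unit sphere, and each neuron is an element of $H=L^2(\mu)$. For $U\in H^n$, write $\|U\|_n^2=\frac1n\sum_i\|U^i\|_H^2$. For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

A power series $\alpha$ with nonnegative summable coefficients defines the kernel $\alpha(\langle a,b\rangle)$. We use the same letter for its integral operator on $H$, which is positive and has trace $\alpha(1)$. Inequalities between power series are coefficientwise, so they imply the same inequalities between operators. Set

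$$f(z)=\frac{z\arcsin z+\sqrt{1-z^2}}\pi+\frac z2,\qquad v_l=\Big(1+\frac1{2L}\Big)^l,$$

$$q_0=z,\qquad k_l=\frac{v_l}2f(q_l/v_l),\qquad q_{l+1}=q_l+\frac{k_l}L .$$

The infinite-depth kernel solves $\partial_tq^\infty_t=k^\infty_t:=\frac12e^{t/2}f(e^{-t/2}q_t^\infty)$ with $q_0^\infty=z$.

**Definition 1 (Independent neurons).** The process $(G_l)_l$ in $H^n$ has $n$ independent coordinates. Each is a centered Gaussian process with independent increments in $l$ and covariance $q_l$ at layer $l$. The process $G^\infty$ is defined in the same way from $q^\infty_{t_l}$.

The arc-cosine formula (Cho and Saul, 2009) gives $\mathbb E\,\phi(G^i_l)\otimes\phi(G^i_l)=k_l$.

**Definition 2 (Decoupling error).** Let

$$D_{n,L}(\mu)^2=\inf\ \max_{l_0\le l\le L}\mathbb E\|Y_l-G_l\|_n^2,$$

where the infimum is over all couplings of the two trajectories. Define $D^\infty_{n,L}(\mu)$ in the same way with $G^\infty$.

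Using only the deeper half of the layers makes our lower bounds stronger. The Euler and McKean–Vlasov estimates of Hayou and Yang give $D^\infty_{n,L}(\mu)\le C(n^{-1/2}+L^{-1/2})$ when $\mu$ is a point mass.

**Definition 3 (Spectral cost).** Let $\Lambda(z)=(1+z)f(z)$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues on $H$, padded with zeros if necessary. Denote its orthonormal eigenfunctions by $e_j$. Set

$$\mathcal E_n(\mu)=\sum_{j\ge1}\lambda_j\min(1,j/n).$$

Since $\sum_j\lambda_j=2$, we have $2/n\le\mathcal E_n\le2$. Lemma 2 in Appendix B shows that

$$c\Lambda\le q_l\le C\Lambda,\qquad c\Lambda\le k_l\le C\Lambda\qquad(l_0\le l\le L).\tag{1}$$

Using the eigenvalues of $q_L$ or $q_1^\infty$ would therefore change $\mathcal E_n$ by at most a constant factor.

## 4. Warmup: A Layer Is Far from Independent Beyond $n$ Modes

The high modes already give an obstruction, even if each layer may use its own coupling. Let $\mathcal W_2$ be the quadratic Wasserstein distance for the norm $\|\cdot\|_n$.

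**Proposition 1 (Single layers).** *There is an absolute integer $C_1$ such that, for all $n\ge2$, $L$ and $\mu$,*

$$\max_{l_0\le l\le L}\mathcal W_2(Y_l,G_l)^2\ \ge\ c\sum_{j>C_1n}\lambda_j-e^{-n}.$$

*Proof.* Call the left side $\delta^2$. Put $r=C_1n$ and assume $\lambda_r>0$. Let $A$ be the contraction that multiplies $e_j$ by $\min(1,\sqrt{\lambda_r/\lambda_j})$. Set $T=\operatorname{tr}(A\Lambda A)=r\lambda_r+\sum_{j>r}\lambda_j$ and $\langle U,U'\rangle_A=\frac1n\sum_i\langle AU^i,AU'^i\rangle$.

Let $W^\circ$ denote $W$ with its diagonal set to zero, and let $B_l=L^{-1/2}\sum_{l_0<j\le l}W_j^\circ$. For $W=W_{l+1}$, conditionally on the earlier weights,

$$\mathbb E\,W^\top W^\circ=\tfrac{n-1}nI,\qquad\mathbb E\,W^\circ W=0,\qquad\mathbb E\,W^\top B_lW=\tfrac{\operatorname{tr}B_l}nI=0.$$

Expanding one layer at a time gives the exact identity

$$\mathbb E\langle Y_L,B_LY_L\rangle_A=\frac{n-1}{nL}\sum_{l=l_0}^{L-1}\mathbb E\langle\phi(Y_l),Y_l\rangle_A.\tag{2}$$

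By symmetry of $G_l$ and (1), $\mathbb E\langle\phi(G_l),G_l\rangle_A=\frac12\operatorname{tr}(Aq_lA)\ge cT$. Coupling each layer optimally, the right side of (2) is at least $cT-C(\delta\sqrt T+\delta^2)$.

For the left side, extend an optimal coupling of $(Y_L,G_L)$ to the weights. The matrix $B_L$ has zero diagonal and $\mathbb E|B_L|^2\le n$. By Cauchy–Schwarz, whatever the dependence between $B_L$ and $G_L$,

$$\mathbb E|\langle G_L,B_LG_L\rangle_A|\le\big(n\operatorname{tr}[(Aq_LA)^2]\big)^{1/2}\le CT\sqrt{n/r}.$$

On the event $\|B_L\|_{op}\le C$, replacing $G_L$ by $Y_L$ costs at most $C(\delta\sqrt T+\delta^2)$. For $C$ large, the complement has probability at most $e^{-4n}$. It contributes at most $Ce^{-n}$ by Hölder's inequality, because $\mathbb E\|B_L\|_{op}^4\le C$ and $\mathbb E\|Y_{l+1}\|_n^4\le(1+C/L)\mathbb E\|Y_l\|_n^4$. Hence

$$cT\le CT/\sqrt{C_1}+C(\delta\sqrt T+\delta^2+e^{-n}),$$

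and we choose $C_1$ large. ∎

Proposition 1 says nothing about datasets with fewer than $n$ points. Our main result accounts for all modes.

## 5. Main Results: The Spectrum Decides Whether Neurons Decouple

### 5.1 A lower bound for every dataset

**Theorem 1 (Lower bound).** *There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$, $L\ge4$, $d\ge1$ and $\mu$,*

$$D_{n,L}(\mu)^2\ \ge\ c\,\mathcal E_n(\mu).$$

The proof is in Appendix C. It correlates the covariance error at layer $l_0$ with the covariance of the remaining increment $Y_L-Y_{l_0}$, one band of eigenmodes at a time. For a single input, the theorem shows that no coupling improves on the width rate of Hayou and Yang.

### 5.2 A necessary and sufficient condition

**Theorem 2 (Upper bound).** *For all $n$, $L$, $d$ and $\mu$,*

$$D_{n,L}(\mu)^2\le C\min_{1\le r\le n}\Big(\frac rn\log\frac{en}r+\sum_{j>r}\lambda_j\Big)\le C\sqrt{\mathcal E_n}\,\log\frac4{\mathcal E_n}.$$

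**Theorem 3 (Cost of finite depth).** *For all $n$, $L$, $d$ and $\mu$,*

$$D^\infty_{n,L}(\mu)\asymp D_{n,L}(\mu)+\frac1L .$$

The proofs are in Appendices D and E. Thus the depth term $L^{-1/2}$ improves to $L^{-1}$, and no further, for all data. Together, the three theorems give a criterion.

**Corollary 1.** *Along any sequence $(n,L,d,\mu)$ with $n\to\infty$, we have $D^\infty_{n,L}(\mu)\to0$ if and only if $L\to\infty$ and $\mathcal E_n(\mu)\to0$.*

The last condition says that all but a vanishing part of the variance lies in $o(n)$ modes.

### 5.3 Sharpness

**Theorem 4 (Matching bounds).** *Let $n\ge n_0$. The following hold uniformly in $L\ge4$.*

*(i) If $\mu$ is uniform on $P$ orthonormal inputs, then $D_{n,L}^2\asymp\mathcal E_n\asymp\min(1,P/n)$.*

*(ii) If $\mu$ is uniform on $P\le n$ inputs, and $|\langle a,b\rangle|\le1-\delta$ for distinct inputs, where $0<\delta\le1$, then*

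$$c\Big(\frac\delta{\log2P}\Big)^{3/2}\frac Pn\le D_{n,L}^2\le C\,\frac Pn\log\frac{en}P .$$

*(iii) If $\mu$ is uniform on the sphere, then, with constants depending only on $d$,*

$$D_{n,L}^2\asymp\mathcal E_n\asymp\begin{cases}n^{-1},&d=2,3,\\ n^{-1}\log n,&d=4,\\ n^{-3/(d-1)},&d\ge5.\end{cases}$$

The proof is in Appendix F. The exponent $3/(d-1)$ is the familiar spectral tail of the ReLU kernel. Part (iii) shows that unlimited depth does not improve it. The logarithm at $d=4$ comes from the modes below $n$, with each dyadic band contributing equally.

## 6. Practical Implications

### 6.1 High-dimensional inputs

**Corollary 2.** *Let $\mu$ be uniform on the sphere in dimension $d=d(n)\ge2$, and let $n,L\to\infty$. Then $D^\infty_{n,L}\to0$ if and only if $\log n/\log d\to\infty$.*

*Proof.* The terms of $\Lambda$ of degree at most $k$ have total rank at most $(d+1)^k$, and the others have total trace at most $Ck^{-3/2}$. So $\mathcal E_n\le2(d+1)^k/n+Ck^{-3/2}$ for every $k$, which proves sufficiency.

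Conversely, suppose $n\le d^s$ along a subsequence, and fix an integer $k>s$. The operator $z^k$ has trace one and squared Hilbert–Schmidt norm $\mathbb E\langle a,b\rangle^{2k}\le(2k/d)^k$. Its top $n$ eigenvalues therefore sum to $o(1)$. Since $\Lambda\ge ck^{-5/2}z^k$, the sum $\sum_{j>n}\lambda_j$ stays away from zero. ∎

### 6.2 Role of width and depth

Depth controls a discretization error that does not depend on the data. Width controls an error that does, and the two cannot be traded against each other. For example, on $P=n$ orthogonal inputs, each entry of the neural covariance converges at the rate proved by Hayou and Yang. Yet the network stays at constant distance from independent Gaussian neurons, even as $L\to\infty$.

## 7. Conclusion and Limitations

We proved a lower bound on the cost of replacing the neurons of a ResNet by independent Gaussian processes, valid for all data and uniform in depth. We also characterized when this cost vanishes.

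The bounds match in the cases of Theorem 4, up to logarithms in part (ii). For general $\mu$ they are polynomially apart, and we do not know the exact order. Our results concern all $n$ neurons jointly, at initialization. A single neuron may be closer to its limit, and we make no claim about training or Bayesian posteriors.

## Appendix A. Review of Gaussian Estimates

**Concentration.** An $\ell$-Lipschitz function $\Phi$ of independent standard Gaussians satisfies $\mathbb P(\Phi>\mathbb E\Phi+s)\le e^{-s^2/2\ell^2}$.

**Sample covariances.** Let $g$ have $n$ independent $\mathcal N(0,\Sigma/n)$ rows. Direct computation gives $\mathbb E|g^\top g-\Sigma|^2\le2(\operatorname{tr}\Sigma)^2/n$. Suppose moreover that $\|\Sigma\|_{op}\le C$ and $\operatorname{tr}\Sigma\le Cr$, with $1\le r\le n$. Then, for a constant $C'$ depending only on $C$,

$$\mathbb E\|g\|_{op}^8\le C',\qquad\mathbb P(\|g\|_{op}>C')\le e^{-4n},\qquad\mathbb E\|g^\top g-\Sigma\|_{op}^2\le C'r/n.\tag{3}$$

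The first two bounds follow from Chevet's inequality and concentration (Vershynin, 2018). The third is the moment bound of Koltchinskii and Lounici (2017).

**Gaussian couplings.** Let $\mathsf B(K,K')$ be the quadratic Wasserstein distance between $\mathcal N(0,K)$ and $\mathcal N(0,K')$. Taking a Gaussian pair with the same second moments as $(F,F')$ shows that

$$\mathsf B(\mathbb EF\otimes F,\ \mathbb EF'\otimes F')^2\le\mathbb E\|F-F'\|^2.\tag{4}$$

For independent copies $F^i$ of a random element $F\in H$, define

$$\beta(F)=\mathbb E\,\mathsf B\Big(\frac1n\sum_iF^i\otimes F^i,\ \mathbb EF\otimes F\Big)^2.$$

Applying (4) to the true and the empirical laws gives

$$\beta(F)\le3\beta(F')+6\,\mathbb E\|F-F'\|^2.\tag{5}$$

**Lemma 1.** *Let $F$ be finite-dimensional. Let $F_i$ be its coordinates along orthonormal eigenvectors of $\mathbb EF\otimes F$ with eigenvalues $\kappa_i>0$. Then*

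$$\beta(F)\le\frac2n\sum_{i,j}\frac{\mathbb EF_i^2F_j^2}{\kappa_i+\kappa_j}.$$

This rests on the Bures $\chi^2$ inequality of quantum information theory (see Bădescu et al., 2019). We include a proof.

*Proof.* Work on the range of $K=\mathbb EF\otimes F$, and let $\hat K$ be its empirical version. Choose a symmetric $S\succeq-I$ with $(I+S)K(I+S)=\hat K$. Then $\mathsf B(\hat K,K)^2\le b:=\operatorname{tr}(S^2K)$, and

$$\langle\hat K-K,S\rangle=\operatorname{tr}[(2S^2+S^3)K]\ge b.$$

Since $\sum_{i,j}S_{ij}^2(\kappa_i+\kappa_j)=2b$, Cauchy–Schwarz gives $b\le2\sum_{i,j}(\hat K-K)_{ij}^2/(\kappa_i+\kappa_j)$. Take expectations. ∎

## Appendix B. Some Technical Results on the Kernels

We have $f(1)=f'(1)=1$ and $f''(z)=\pi^{-1}(1-z^2)^{-1/2}$. The coefficients of $f$ satisfy $f_1=1/2$, $f_j\asymp(j+1)^{-5/2}$ for even $j$, and $f_j=0$ otherwise. So the $j$-th coefficient of $\Lambda$ is of order $(j+1)^{-5/2}$ for all $j$.

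**Lemma 2 (Depth-uniform comparison).** *For $0\le l\le L$, we have $z\le q_l\le C\Lambda$ and $ct_l\Lambda\le k_l\le C\Lambda$. Moreover, (1) holds.*

*Proof.* The bound $q_l\ge z$ is immediate. The series $w_l=q_l/v_l$ satisfies

$$w_{l+1}=(1-\eta)w_l+\eta f\circ w_l,\qquad\eta=1/(2L+1).$$

Let $\mathcal P$ be the convex set of probability generating functions $w=\sum p_jz^j$ with mean one and $p_1\ge3/5$. Since $v_l\le e^{1/2}<5/3$, we have $w_l\in\mathcal P$. Since $k_j(0)\ge1/(2\pi)$, we also have $w_l(0)\ge ct_l$.

*Upper bounds.* Let $w\in\mathcal P$. On the closed unit disc $|w'-p_1|\le1-p_1$, so $|w(z)-w(z')|\ge|z-z'|/5$. The mean condition gives $\sum_{j\ge2}p_j\le p_0$, and hence $0\le1+w(-1)\le4p_0$. Also $\operatorname{Re}(1+w)\ge2p_0$. Taking $z'=1$ and $z'=-1$, we obtain

$$|1-w(z)^2|\ge c\,|1-z|\,(p_0+|1+z|).\tag{6}$$

Put $\omega=|1-z^2|$. In the open disc $|w'|\le1$ and $|f'|\le1$. By (6), $|f''(w)|\le C\omega^{-1/2}$ and $|f'''(w)|\le C\omega^{-3/2}$. The chain rule now gives

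$$|(f\circ w)''|\le|w''|+C\omega^{-1/2},\qquad|(f\circ w)'''|\le|w'''|+C\omega^{-1/2}|w''|+C\omega^{-3/2}.$$

Since $\eta L\le1$, the recursion yields

$$|w_l''|\le C\omega^{-1/2},\qquad|w_l'''|+|(f\circ w_l)'''|\le C\omega^{-3/2}.\tag{7}$$

The mean of $\omega^{-3/2}$ over $|z|=1-1/j$ is $O(\sqrt j)$. Cauchy's formula therefore bounds the $j$-th coefficients of $w_l$ and $f\circ w_l$ by $Cj^{-5/2}$ for $j\ge3$. The remaining coefficients are at most one.

*Lower bounds.* Let $S_i$ be a sum of $i$ independent variables with generating function $w\in\mathcal P$. Set $U_j=\sum_{i\ge0}\mathbb P(S_i=j)$ and $\tau_i=\mathbb P(S_1>i)$. Their generating functions are $1/(1-w)$ and $(1-w)/(1-z)$, so $\sum_{i\le j}\tau_iU_{j-i}=1$. Here $\tau_0=1-p_0$ and $\sum_{i\ge1}\tau_i=p_0\le2/5$. It follows first that $U_j\le5/3$, and then that $U_j\ge1/3$.

Since $\mathbb P(S_i=j)\le2^jw(1/2)^i\le2^j(0.7)^i$, the indices $i\le J:=C(j+1)$ contribute at least $1/6$ to $U_j$. Since $\mathbb P(S_{i+1}=j)\ge p_0\mathbb P(S_i=j)$, the even indices $i\le J+1$ contribute at least $p_0/12$. The $j$-th coefficient of $f\circ w$ is therefore

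$$\sum_if_i\,\mathbb P(S_i=j)\ge cp_0(j+1)^{-5/2}.$$

Thus $k_l\ge ct_l\Lambda$. Summing over the earlier layers gives $q_l\ge c\Lambda$ for $l\ge l_0\ge2$. ∎

**Lemma 3 (Discretization).** *For $l_0\le l<L$ and $s\in[t_l,t_{l+1}]$, the $j$-th coefficients of $q_l-q_s^\infty$ and $k_l-k_s^\infty$ are at most $CL^{-1}(j+1)^{-2}$ in absolute value.*

*Proof.* Put $u(z)=f(z)-z$. On the closed disc, $u$ is 2-Lipschitz and $|u(z)|\le C|1-z|^{3/2}$. The recursion for $w_l$ is an Euler scheme for $\partial_sw_s^\infty=\frac12u\circ w_s^\infty$, where $w_s^\infty=e^{-s/2}q_s^\infty$. Letting $L\to\infty$ and using Lemma 2 for domination, we see that $w_s^\infty\in\mathcal P$, that $w_s^\infty(0)\ge cs$, and that $w_s^\infty$ satisfies (7).

The error $E_l=w_l-w^\infty_{t_l}$ obeys

$$E_{l+1}=E_l+\frac12\int_{t_l}^{t_{l+1}}(u\circ w_l-u\circ w_s^\infty)\,ds+\Big(\eta-\frac1{2L}\Big)u\circ w_l.\tag{8}$$

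As $|1-w(z)|\le|1-z|$ on $\mathcal P$, Grönwall's lemma gives, for all $l<L$ and $s\in[t_l,t_{l+1}]$,

$$|w_l(z)-w_s^\infty(z)|\le CL^{-1}|1-z|^{3/2}.\tag{9}$$

For $l\ge1$, apply (6) to convex combinations of $w_l$ and $w_s^\infty$. With (9), this gives

$$|u'(w_l)-u'(w_s^\infty)|\le\frac C{L\sqrt{t_l}},\qquad|u''(w_l)-u''(w_s^\infty)|\le\frac CL\,(t_l+|1+z|)^{-3/2}.$$

Fix a circle centered at zero with radius in $[1/2,1)$. On it, let $\|h\|_\#$ be the supremum of $|h'|$ plus the mean of $|h''|$. The mean of the last bound above is at most $C/(L\sqrt{t_l})$. For $w=w_l$ or $w_s^\infty$, the means of $|w''|$ and $|u''(w)|$ are bounded, so $\|u\circ w\|_\#\le C$. In particular, $\|w_s^\infty-w_{t_l}^\infty\|_\#\le C/L$. The chain rule then gives

$$\|u\circ w_l-u\circ w_s^\infty\|_\#\le C(\alpha_l+\|E_l\|_\#),\tag{10}$$

where $\alpha_0=1$ and $\alpha_l=1/(L\sqrt{t_l})$ for $l\ge1$. Since $\sum_l\alpha_l\le C$, equation (8) and Grönwall's lemma give $\|E_l\|_\#\le C/L$.

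For $l\ge l_0$, both $w_l-w_s^\infty$ and the difference in (10) thus have seminorm at most $C/L$, uniformly in the radius. Cauchy's formula bounds their coefficients as required, and (9) handles the constant term. Finally, use $q_l=v_lw_l$, $k_l=\frac12v_l(w_l+u\circ w_l)$ and $|v_l-e^{s/2}|\le C/L$. ∎

## Appendix C. Proof of Theorem 1

Fix any coupling of the two trajectories. In this appendix, sums over $l$ run from $l_0$ to $L-1$, and so have at least $L/3$ terms. For a linear contraction $A$ defined on $H$, put

$$\varepsilon_A^2=\mathbb E\|A(Y_{l_0}-G_{l_0})\|_n^2+\mathbb E\|A(Y_L-G_L)\|_n^2+\frac1L\sum_l\mathbb E\|A(\phi(Y_l)-\phi(G_l))\|_n^2 .$$

Since $\varepsilon_I^2\le3\max_{l_0\le l\le L}\mathbb E\|Y_l-G_l\|_n^2$, it suffices to show that $\mathcal E_n\le C\varepsilon_I^2$.

**Lemma 4 (One band).** *There are absolute constants $r_0\le n_0$ with the following property. Let $n\ge n_0$, let $A:H\to\mathbb R^p$ be a contraction, and set $T=\operatorname{tr}(A\Lambda A^*)$. If $\|A\Lambda A^*\|_{op}\le T/r$ for some $r\in[r_0,n]$, then*

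$$\frac{Tr}n\le C\Big(\varepsilon_A^2+\frac{e^{-cnT}}n\Big).$$

*The same holds with $r=1$ and $A=I$ when $\mu$ is a point mass.*

*Proof.* The claim is trivial if $nT\le1$, so assume $nT>1$. Apply $\sqrt{r/(nT)}\,A$ to each neuron of $Y_l$, $G_l$, $\phi(Y_l)$ and $\phi(G_l)$. Call the resulting $n\times p$ matrices $y_l$, $g_l$, $\varphi_l$ and $\psi_l$.

Let $Q=\mathbb Eg_{l_0}^\top g_{l_0}$ and $K_l=\mathbb E\psi_l^\top\psi_l$. By (1), these matrices have operator norm at most $C$ and trace of order $r$. Set

$$\sigma^2=\frac{r^2}n,\qquad\rho^2=\frac r{nT}e^{-cnT},\qquad\delta^2=\frac rT\varepsilon_A^2+\rho^2 .$$

We must show that $\sigma\le C\delta$. The increment $h=g_L-g_{l_0}$ is independent of $g_{l_0}$ and satisfies $\mathbb Eh^\top h=\frac1L\sum_lK_l$.

**Part 1: Stopping the network.** Let $V=\frac1L\sum_l|\varphi_l|^2$ and $\tilde V=\frac1L\sum_l|\psi_l|^2$, and put $u=4\,\mathbb E\tilde V\asymp r$. As a function of the standard Gaussians generating $G$, the variable $\tilde V^{1/2}$ is $C\sqrt{r/(nT)}$-Lipschitz. This is because $A$ and $\phi$ are contractions and $\operatorname{tr}q_l\le C$. Concentration gives

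$$\mathbb E\big(\tilde V^{1/2}-u^{1/2}\big)_+^2\le C\rho^2,\qquad\mathbb E\tilde V^2\le Cr^2.\tag{11}$$

Let $\theta_l$ be the indicator of $\frac1L\sum_{j=l_0}^l|\varphi_j|^2\le4u$, and set

$$\bar\varphi_l=\theta_l\varphi_l,\qquad x=\sum_l\theta_l(y_{l+1}-y_l).$$

Then $\frac1L\sum_l|\bar\varphi_l|^2\le4u$. Orthogonality of martingale increments gives

$$\mathbb E|x-(y_L-y_{l_0})|^2=\frac1L\sum_l\mathbb E|\varphi_l-\bar\varphi_l|^2\le\mathbb E\,V\mathbf 1_{V>4u}\le4\,\mathbb E\big(V^{1/2}-u^{1/2}\big)_+^2 .$$

The right side is at most $C\delta^2$, by (11) and the bound $|V^{1/2}-\tilde V^{1/2}|^2\le\frac1L\sum_l|\varphi_l-\psi_l|^2$. Hence

$$\mathbb E|x-h|^2+\frac1L\sum_l\mathbb E|\bar\varphi_l-\psi_l|^2\le C\delta^2.\tag{12}$$

**Part 2: A martingale.** Define

$$M=x^\top x-\frac1L\sum_l\bar\varphi_l^\top\bar\varphi_l .$$

Let $\zeta_l=\theta_l(y_{l+1}-y_l)$ and $x_l=\sum_{l_0\le j<l}\zeta_j$. Given the network up to layer $l$, the rows of $\zeta_l$ are independent $\mathcal N(0,\Sigma_l/n)$, where $\Sigma_l=\bar\varphi_l^\top\bar\varphi_l/L$. So, in the filtration of $Y$ alone, $M$ is the sum of the martingale increments

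$$x_l^\top\zeta_l+\zeta_l^\top x_l+(\zeta_l^\top\zeta_l-\Sigma_l).$$

Their conditional second moments are at most $\frac Cn\big(|x_l|^2\operatorname{tr}\Sigma_l+(\operatorname{tr}\Sigma_l)^2\big)$. We have $\sum_l\operatorname{tr}\Sigma_l\le4u$, and Doob's inequality gives $\mathbb E\max_l|x_l|^2\le16u$. Therefore

$$\mathbb E[M\mid Y_{l_0}]=0,\qquad\mathbb E|M|^2\le C\sigma^2.\tag{13}$$

Both statements involve only the law of $Y$, so they hold under any coupling.

**Part 3: The test statistic.** Let $\pi$ be the Euclidean projection onto the convex set $\{y:\|y\|_{op}\le C'\}$, with $C'$ as in (3). The map $\mathcal S(y)=\pi(y)^\top\pi(y)-Q$ is $C$-Lipschitz in the Frobenius norm, and its operator norm is bounded by $C$. Put

$$S=\mathcal S(g_{l_0}),\qquad\Delta=g_{l_0}^\top g_{l_0}-Q,\qquad Z=\frac1L\sum_l(\psi_l^\top\psi_l-K_l).$$

By (3),

$$\mathbb E\|S-\Delta\|_{op}^2\le Ce^{-2n},\qquad\mathbb E\|S\|_{op}^2\le Cr/n.\tag{14}$$

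We pair $S$ with the identity

$$Z=(h^\top h-\mathbb Eh^\top h)-M+(x^\top x-h^\top h)+\frac1L\sum_l(\psi_l^\top\psi_l-\bar\varphi_l^\top\bar\varphi_l)$$

and take expectations.

- The first term contributes zero, by independence.
- By (13), $|\mathbb E\langle S,M\rangle|=|\mathbb E\langle\mathcal S(g_{l_0})-\mathcal S(y_{l_0}),M\rangle|\le C\delta\sigma$.
- For the last two terms, use $|\langle S,a^\top a-b^\top b\rangle|\le\|S\|_{op}(2|b||a-b|+|a-b|^2)$ with $b=h$ or $b=\psi_l$. Independence and (14) give $\mathbb E\|S\|_{op}^2|h|^2\le C\sigma^2$. Since $\tilde V\le2u+2(\tilde V^{1/2}-u^{1/2})_+^2$, we also have $\mathbb E\|S\|_{op}^2\tilde V\le C(\sigma^2+\rho^2)$. Now apply Cauchy–Schwarz and (12).

Altogether,

$$\mathbb E\langle S,Z\rangle\le C(\sigma\delta+\delta^2).\tag{15}$$

**Part 4: The feedback is positive.** Let $\xi$ and $\chi_l$ be $\sqrt n$ times the first rows of $g_{l_0}$ and $\psi_l$. The neurons of $G$ are independent, so

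$$\mathbb E\langle\Delta,\psi_l^\top\psi_l-K_l\rangle=\frac1n\big(\mathbb E\langle\xi,\chi_l\rangle^2-\operatorname{tr}(QK_l)\big).$$

Since $\phi(s)=(s+|s|)/2$ and $G$ is symmetric, $\mathbb E\langle\xi,\chi_l\rangle=\frac12\operatorname{tr}Q$. By Jensen's inequality the bracket is at least $cr^2-Cr$, which is at least $cr^2/2$ when $r\ge r_0$. For a point mass, symmetry shows that the bracket equals $\operatorname{Cov}(\xi^2,\chi_l^2)=Q^2\ge c$.

In both cases $\mathbb E\langle\Delta,Z\rangle\ge c\sigma^2$. The trace norm of $Z$ is at most $\tilde V+Cr$. By (11) and (14), replacing $\Delta$ by $S$ therefore costs at most $Cre^{-n}$. For $n\ge n_0$ we conclude that $\mathbb E\langle S,Z\rangle\ge c\sigma^2$, and (15) gives $\sigma\le C\delta$. ∎

**Proof of Theorem 1.** We may take $r_0$ to be a power of two.

*The first modes.* Both processes are continuous in the input. Evaluating the coupling at a point of the support of $\mu$ therefore gives a coupling for that single input. Apply the point-mass case of Lemma 4, where $T=2$, and integrate over the input. After increasing $n_0$, this gives

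$$\varepsilon_I^2\ge c/n.\tag{16}$$

The modes $j\le2r_0$ contribute at most $4r_0/n\le C\varepsilon_I^2$ to $\mathcal E_n$.

*The middle modes.* For each power of two $r\in[r_0,n]$ with $\lambda_{2r}>0$, define

$$A_rU=\big(\sqrt{\lambda_{2r}/\lambda_j}\,\langle U,e_j\rangle\big)_{r<j\le2r}.$$

Then $A_r\Lambda A_r^*=\lambda_{2r}I$ and $T=r\lambda_{2r}$. The bands are orthogonal, so $\sum_r\varepsilon_{A_r}^2\le\varepsilon_I^2$. We claim that

$$\frac{r^2\lambda_{2r}}n\le C\Big(\varepsilon_{A_r}^2+\frac1n\sqrt{\frac rn}\Big).$$

This is immediate if $nT\le\sqrt{n/r}$. Otherwise $e^{-cnT}\le C\sqrt{r/n}$, and the claim follows from Lemma 4. Now sum over $r$, using (16) and $\sum_{2r<j\le4r}j\lambda_j\le8r^2\lambda_{2r}$. The modes $2r_0<j\le2n$ contribute at most $C\varepsilon_I^2$.

*The tail.* If $\lambda_n>0$, take $p>n$ with $\lambda_p>0$, if there is one, and set

$$AU=\big(\min(1,\sqrt{\lambda_n/\lambda_j})\,\langle U,e_j\rangle\big)_{j\le p}.$$

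Then $T=n\lambda_n+\sum_{n<j\le p}\lambda_j$, and Lemma 4 applies with $r=n$. With (16), it gives $T\le C\varepsilon_I^2$. Taking the supremum over $p$ yields $\sum_{j>n}\lambda_j\le C\varepsilon_I^2$. ∎

## Appendix D. Proof of Theorem 2

Set $G_0=Y_0$, and write $\hat k_l=\frac1n\sum_i\phi(Y_l^i)\otimes\phi(Y_l^i)$. Given both processes up to layer $l$, draw $n$ independent pairs from a measurably chosen optimal coupling of $\mathcal N(0,\hat k_l)$ and $\mathcal N(0,k_l)$. Add them to the neurons with the factor $L^{-1/2}$. Both trajectories then have the correct law, and $Y_l-G_l$ is a martingale.

Let $\varepsilon_l^2=\mathbb E\|Y_l-G_l\|_n^2$ and $\beta_l=\beta(\phi(G_l^1))$. By (4) and the triangle inequality,

$$\varepsilon_{l+1}^2=\varepsilon_l^2+\frac1L\mathbb E\,\mathsf B(\hat k_l,k_l)^2\le\Big(1+\frac2L\Big)\varepsilon_l^2+\frac2L\beta_l .$$

The inequalities of Grönwall and Doob give

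$$D_{n,L}^2\le\mathbb E\max_{0\le l\le L}\|Y_l-G_l\|_n^2\le\frac CL\sum_{l=0}^{L-1}\beta_l.\tag{17}$$

Let $F=\phi(G_l^1)$, let $\Pi$ project onto $e_1,\dots,e_r$, and put $F'=\Pi F\,\mathbf 1_{\|F\|^2\le s}$. Lemma 2 and Gaussian concentration give

$$\mathbb E\|F-F'\|^2\le C\sum_{j>r}\lambda_j+Ce^{-cs}.$$

Lemma 1, applied to $F'$, gives

$$\beta(F')\le\frac2n\,\mathbb E\Big[\|F'\|^2\sum_i\frac{F_i'^2}{\kappa_i}\Big]\le\frac{2sr}n.$$

Taking $s=C\log(en/r)$ in (5) and (17) proves the first inequality. For the second, use $\sum_{j>r}\lambda_j\le n\mathcal E_n/r$ and take $r=\lceil n\sqrt{\mathcal E_n/2}\,\rceil$. ∎

## Appendix E. Proof of Theorem 3

A Gaussian process with kernel $\alpha=\sum\alpha_jz^j$ can be written as $\sum\sqrt{\alpha_j}\,\Gamma_j$, where the $\Gamma_j$ are independent with kernels $z^j$. Using the same $\Gamma_j$ for two kernels gives

$$\mathsf B(\alpha,\alpha')^2\le\sum_j\big(\sqrt{\alpha_j}-\sqrt{\alpha_j'}\big)^2\le\sum_j\frac{(\alpha_j-\alpha_j')^2}{\alpha_j}.$$

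By (1) and Lemma 3, this is at most $CL^{-2}\sum_j(j+1)^{-3/2}$ for the covariances of $G_{l_0}$ and $G^\infty_{l_0}$. Likewise, it is at most $CL^{-3}$ for each pair of later increments. Couple these pieces independently, and glue the result to a coupling with $Y$. We obtain

$$|D^\infty_{n,L}-D_{n,L}|\le C/L.$$

It remains to prove $D^\infty_{n,L}\ge c/L$. All second moments are bounded, so for $l\ge l_0$,

$$\mathbb E\|Y_l\|_n^2=e^{t_l/2}+O(D^\infty_{n,L}),\qquad\mathbb E\|\phi(Y_l)\|_n^2=\tfrac12e^{t_l/2}+O(D^\infty_{n,L}).$$

Sum the identity $\mathbb E\|Y_{l+1}\|_n^2-\mathbb E\|Y_l\|_n^2=\frac1L\mathbb E\|\phi(Y_l)\|_n^2$ over $l_0\le l<L$. This gives

$$\frac12\int_{t_{l_0}}^1e^{s/2}\,ds-\frac1{2L}\sum_{l=l_0}^{L-1}e^{t_l/2}\le CD^\infty_{n,L}.$$

The left side is at least $(L-l_0)/(8L^2)\ge1/(24L)$. ∎

## Appendix F. Proof of Theorem 4

### F.1 Finite datasets

(i) Here the operator $z$ equals $I/P$. Since $\Lambda\ge z/2$, we have $\mathcal E_n\ge c\min(1,P/n)$. Since $k_l\ge q_l/4\ge z/4$, Lemma 1 gives $\beta_l\le CP/n$. Also $D_{n,L}\le C$. Conclude by (17) and Theorem 1.

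(ii) For $k\ge\delta^{-1}\log2P$, the matrix $(\langle a,b\rangle^k)_{a,b}$ has unit diagonal, and its other entries are at most $1/(2P)$ in absolute value. So $z^k\succeq I/(2P)$ as an operator on $H$. Summing over these $k$ gives $\lambda_P\ge c(\delta/\log2P)^{3/2}/P$. Apply Theorem 1, and Theorem 2 with $r=P$. ∎

### F.2 The sphere

Constants may now depend on $m=d-1$. We use the following result of Bach (2017, Appendices C and D). The eigenvalue of $f$ on spherical harmonics of degree $k$ is of order $(k+1)^{-m-3}$ if $k=1$ or $k$ is even, and is zero otherwise.

By the three-term recurrence for Gegenbauer polynomials, the eigenvalue of $zf$ in degree $k\ge1$ is a convex combination of those of $f$ in degrees $k\pm1$. So the eigenvalue of $\Lambda$ is of order $(k+1)^{-m-3}$ in every degree. It follows that $\lambda_j\asymp j^{-1-3/m}$, which gives the stated orders of $\mathcal E_n$. By Theorem 1, only the upper bound remains.

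Let band $b\ge0$ consist of the degrees $k$ with $2^b\le k+1<2^{b+1}$. Its dimension is of order $2^{bm}$. Write $X=G_l^1$ and $F=\phi(X)$, and let $N_b$ be the norm of the projection of $F$ onto the bands $b,b+1,\dots$.

**Lemma 5 (High frequencies of a ReLU feature).** *With $p=\min(m,3)$, we have $\mathbb EN_b^6\le C2^{-b(6+p)}$, uniformly in $l$ and $L$.*

*Proof.* Let $(a,v)$ be a uniformly distributed orthonormal pair, and write $\int$ for the average over it. For $h\in[0,\pi]$, put $a_\pm=a\cos h\pm v\sin h$ and

$$R=X(a_+)+X(a_-)-2X(a),\qquad O=\tfrac12\big(X(a_+)-X(a_-)\big).$$

The identity $\phi(x+y)+\phi(x-y)-2\phi(x)=(|y|-|x|)_+$ gives

$$|F(a_+)+F(a_-)-2F(a)|\le|R|+(|O|-|X(a)|)_+ .\tag{18}$$

Since $q_l'(1)\le C$, we have $\mathbb EO^2\le Ch^2$. If $\varsigma_j$ is a sum of $j$ independent signs, then

$$6-8\cos^jh+2\cos^j2h=\mathbb E\big(2-2\cos(h\varsigma_j)\big)^2\le C\min(1,j^2h^4).$$

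Summing against the coefficients of $q_l\le C\Lambda$ gives $\mathbb ER^2\le Ch^3$. As $R$ is Gaussian, $\mathbb E(\int R^2)^3\le Ch^9$.

For the second term of (18), expand the cube of its mean square using three independent pairs $(a_i,v_i)$. Let $\Sigma$ be the covariance of $(X(a_i))_{i\le p}$. Since $q_l\ge z$, it dominates the Gram matrix $\Gamma$ of $a_1,\dots,a_p$.

Represent these $p$ variables and $O_1,O_2,O_3$ linearly in a standard Gaussian vector $\gamma\in\mathbb R^{p+3}$. Do this so that $(X(a_i))_{i\le p}=\Sigma^{1/2}\gamma'$, where $\gamma'$ consists of the first $p$ coordinates. Then $|O_i|\le Ch|\gamma|$, and

$$\mathbb E\prod_{i=1}^3(|O_i|-|X(a_i)|)_+^2\le Ch^6\,\mathbb E\Big[|\gamma|^6\,\mathbf 1_{\|\Sigma^{1/2}\gamma'\|_\infty\le Ch|\gamma|}\Big]\le\frac{Ch^{6+p}}{\sqrt{\det\Gamma}}.$$

For the last step, split into shells $j\le|\gamma|<j+1$. On each shell the density is at most $e^{-j^2/2}$, and the event has volume at most $Ch^p(j+1)^{p+3}/\sqrt{\det\Sigma}$.

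Now $\sqrt{\det\Gamma}$ is the product of the distances from $a_i$ to $\operatorname{span}(a_1,\dots,a_{i-1})$. These subspaces have codimension at least two because $p\le m$, so $(\det\Gamma)^{-1/2}$ is integrable. Let $M_h$ be the operator that averages over points at geodesic distance $h$. By (18) and Jensen's inequality,

$$\big(\mathbb E\|(I-M_h)F\|^6\big)^{1/6}\le Ch^{1+p/6}.$$

The heat semigroup of the sphere is a mixture $P_\tau=\int M_h\,\nu_\tau(dh)$. Its action on linear functions gives $\int\cos h\,d\nu_\tau=e^{-m\tau}$, so $\int h^2\,d\nu_\tau\le C\tau$. The inequalities of Minkowski and Jensen then give

$$\mathbb E\|(I-P_\tau)F\|^6\le C\tau^{(6+p)/2}.$$

For $b\ge1$ and $\tau=4^{-b}$, the eigenvalues of $I-P_\tau$ on the bands $b,b+1,\dots$ are at least $1-e^{-1/4}$, which proves the claim. The case $b=0$ is immediate. ∎

We now bound $\beta_l$. The operator $k_l$ is diagonal in spherical harmonics. Put $t=t_l$ if $l\ge1$, and $t=1$ if $l=0$. By Lemma 2, or by Bach's result when $l=0$, its nonzero eigenvalues $\kappa_i$ in band $b$ are at least $ct\,2^{-b(m+3)}$.

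Let $\Xi_b=\sum F_i^2/\kappa_i$, summed over these indices. Then $\mathbb E\Xi_b\le C2^{bm}$ and $\Xi_b\le Ct^{-1}2^{b(m+3)}N_b^2$. By Cauchy–Schwarz and Lemma 5,

$$\mathbb E[\Xi_bN_b^2]\le(\mathbb E\Xi_b)^{1/2}\big(\mathbb E[\Xi_bN_b^4]\big)^{1/2}\le Ct^{-1/2}2^{b(m-(3+p)/2)}.$$

Choose $b_*$ with $2^{b_*m}\asymp n$, and let $F'$ be the projection of $F$ onto the bands $b\le b_*$. By (5), Lemma 1 and $k_l\le C\Lambda$,

$$\beta_l\le C2^{-3b_*}+\frac Cn\sum_{b\le b_*}\mathbb E[\Xi_bN_b^2]\le Cn^{-3/m}+\frac C{n\sqrt t}\sum_{b\le b_*}2^{b(m-(3+p)/2)}.$$

The last sum is bounded for $m\le2$, is $O(\log n)$ for $m=3$, and is $O(n^{1-3/m})$ for $m\ge4$. Hence $\beta_l\le Ct^{-1/2}\mathcal E_n$. Since $\frac1L\sum_{l=1}^Lt_l^{-1/2}\le2$, the bound (17) gives $D_{n,L}^2\le C\mathcal E_n$. ∎
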